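\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}\ }

\title{A polynomial black-box method for geodesically convex optimization\\ on tree space and CAT(0) cube complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an arbitrary Lipschitz, geodesically convex function on a $d$-dimensional CAT(0) orthant space, such as the space of phylogenetic trees, and suppose $f$ is known only through a first-order oracle.
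Can it be minimized to accuracy $\epsilon$ in time polynomial in $d$ and $\log(\epsilon^{-1})$?
These spaces have no lower curvature bound, their geodesics branch, and they can have exponentially many orthants and coordinates.
We give a deterministic ellipsoid-like method that uses $\poly(d)\log^2(\epsilon^{-1})$ queries and arithmetic operations, with no dependence on the number of orthants or coordinates.
The method extends to every finite-dimensional CAT(0) cube complex, at an additional cost polynomial in the distance to the solution.
Its main step combines subgradients taken at separated scales into one that is normal to a prescribed subcomplex.
A fractional matching then turns the corresponding curved halfspace into a linear cut.
\end{abstract}

\section{Introduction and background}

The ellipsoid method shows that convexity alone makes high-accuracy optimization tractable in $\reals^d$: values and subgradients suffice, whatever the structure of the objective.
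\citet{cmb} asked for the same guarantee in geodesically convex (g-convex) optimization.
On a $d$-dimensional manifold of bounded curvature, they seek a deterministic method with (a) a number of queries proportional to $\log(\epsilon^{-1})$ and (b) cheap iterations, both polynomial in $d$ and in a curvature parameter.
For constant curvature they obtained a method with a factor $\log^2(\epsilon^{-1})$, using charts in which geodesics are straight.

One of the applications they name is phylogenetics.
Its natural setting is the tree space of \citet{bhv}, which is not a manifold and has curvature unbounded below.
No solution of the manifold problem covers it.
We give a polynomial method for all Lipschitz g-convex functions on tree space, and more generally on CAT(0) cube complexes.

We begin with the definitions; see \citet{bh} for background.
Let $G$ be a graph on a possibly infinite set $V$ of \emph{labels}.
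Adjacent labels are said to \emph{conflict}, and a set without conflicts is \emph{stable}.
Write $N(I)$ for the set of labels that conflict with some label of $I$.
Suppose all stable sets have size at most $d$, where $d\ge1$.
The \emph{orthant space} of $G$ is
\[
\X=\{x\in\reals_+^V:\ \supp(x)\text{ is stable}\},
\]
with the length metric $\dist$ induced by the Euclidean metric on each orthant.
It is a complete CAT(0) space of dimension at most $d$, and every CAT(0) orthant space has this form.
For trees with $N$ leaves, the labels are the $2^{N-1}-1$ splits of the leaves, incompatible splits conflict, and $d=2N-3$.

We write $|\cdot|$ and $x\cdot y$ for the Euclidean norm and inner product, so $|x|=\dist(0,x)$.
Closed balls are denoted $\bar B(x,r)$, and $\bar B_r=\bar B(0,r)$.
For $U\subseteq V$, the vector $x_U$ is $x$ with its coordinates outside $U$ set to zero, and $\X_U=\{x\in\X:\supp(x)\subseteq U\}$.
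The tangent cone at $x$ is
\begin{equation}\label{eq:tangent}
\T_x\X=\reals^I\times\X_K,\qquad I=\supp(x),\quad K=V\setminus(I\cup N(I)).
\end{equation}
The vector $\log_x(y)\in\T_x\X$ is the initial velocity of the geodesic $[0,1]\to\X$ from $x$ to $y$.
For tangent vectors we put $\ip{v}{w}=\frac12(|v|^2+|w|^2-\dist(v,w)^2)$, the product of their lengths and the cosine of their angle.
This pairing is not bilinear.

A function is \emph{g-convex} if it is convex along geodesics.
A vector $v\in\T_x\X$ is an \emph{antigradient} of $f$ at $x$ if
\begin{equation}\label{eq:anti}
f(y)\ge f(x)-\ip{v}{\log_x(y)}\qquad\text{for all $y$ in the domain of $f$.}
\end{equation}
On a manifold this says that $-v$ is a subgradient.
Here tangent vectors cannot be negated, and \eqref{eq:anti} defines the minus-subdifferential of \citet{gn}.
Every $M$-Lipschitz g-convex function has an antigradient of length at most $M$ at each interior point of its domain (Section~\ref{sec:geometry}).

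Our model is the first-order black box.
A query at $x$ returns $f(x)$ and an arbitrary antigradient of length at most $M$, given by its at most $d$ nonzero coordinates.
It need not be a descent direction.
The algorithm is not given $G$: it learns labels from $\xref$ and from the answers, and it can test whether two labels conflict.
Such a test, a comparison, a square root and a real arithmetic operation each count as one operation.

\begin{theorem}\label{thm:orthant}
Let $\X$ be a CAT(0) orthant space of dimension at most $d$.
Let $f\colon\bar B(\xref,r)\to\reals$ be g-convex and $M$-Lipschitz, with minimum $f^*$.
There is a deterministic first-order algorithm which, for every $\epsilon\in(0,1)$, finds $x\in\bar B(\xref,r)$ with $f(x)-f^*\le\epsilon Mr$ using
\[
O\big(d^{15}\log^2(2d/\epsilon)\big)\text{ queries}\quad\text{and}\quad\poly(d)\log^2(2/\epsilon)\text{ operations in total.}
\]
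\end{theorem}

Near each of its vertices, a CAT(0) complex of unit cubes is an orthant space: the labels are the edges at the vertex, and two edges conflict if they do not span a square.
For the next result we assume that one operation can test such a conflict, or rewrite a point or tangent vector from the coordinates of one vertex of a cube to those of another.
Both take polynomial time when the complex is encoded by a poset with inconsistent pairs \citep{aos}.

\begin{theorem}\label{thm:cube}
Let $\Y$ be a CAT(0) cube complex of dimension at most $d$, and let $f\colon\Y\to\reals$ be g-convex and $M$-Lipschitz.
There is a deterministic first-order algorithm which, given $\xref$, $r>0$ and $\epsilon\in(0,1)$, finds $x\in\Y$ with $f(x)\le\min_{\bar B(\xref,r)}f+\epsilon Mr$ using
\[
O\big((1+r^2)\,d^{15}\log^2(2d(1+r)/\epsilon)\big)
\]
queries, and at most $\poly(d)$ times this bound in operations.
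\end{theorem}

Compared with requirements (a) and (b), we lose one factor $\log(\epsilon^{-1})$, as in the constant-curvature method of \citet{cmb}, and our cost per query is amortized.
We have not optimized the power of $d$.

Two features of these theorems matter most.
First, they assume nothing about $f$ beyond g-convexity and the Lipschitz bound.
For instance, products of orthant spaces are orthant spaces, so one can optimize jointly over trees $x_1,\dots,x_m$.
The objective can be any combination of nonnegatively weighted sums and maxima of terms $\dist(x_i,x_j)$ and $\dist(x_i,C)$, where $C$ is a closed g-convex set onto which one can project.
This covers total-variation smoothing of tree-valued data and convex feasibility, with the geometric median as the simplest case.
Second, the complexity involves the dimension and not the size of the complex.
In tree space it is polynomial in the number of leaves, although nothing tells the algorithm in advance which splits are relevant.

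Here is the idea.
The coordinates of $\log_x(y)$ on the support of $x$ depend nonlinearly on $y$, while its remaining coordinates depend linearly on $y$.
We therefore look for antigradients that are \emph{normal} to a subcomplex $\X_U$, meaning that they vanish on $U$.
Section~\ref{sec:normal} shows how to manufacture one from a minimization routine for $\X_U$.
Section~\ref{sec:method} uses this twice.
When $\X_U$ is a well-chosen orthant, it yields a linear cut through the center of an ellipsoid in the ambient coordinates.
When $U$ is the set of labels selected so far, it yields at most $d$ new labels, one of which belongs to the solution.

\head{Related work}
On manifolds, the centerpoint method of \citet{rusciano} has logarithmic query complexity but no known efficient implementation.
\citet{hs} recently met both (a) and (b) on locally symmetric manifolds.
In singular spaces, geodesics can be computed in polynomial time in tree space \citep{op}, in orthant spaces \citep{mop} and in cube complexes \citep{hayashi}.
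Means and medians can be approximated by proximal splitting \citep{bacak}, which converges slowly.
The subgradient method of \citet{lln} needs no lower curvature bound, but it is sublinear and requires horospherical convexity, a stronger assumption also studied by \citet{ck}.
The closest work is that of \citet{glln}.
They apply Euclidean cutting-plane methods to one cube at a time and prove finite termination, without a polynomial bound on the number of cubes visited.

Several ingredients below are classical.
The choice of orthant comes from the vertex cover relaxation of \citet{nt}, and Lemma~\ref{lem:geo}(iii) uses orthonormal representations in the sense of \citet{lovasz}.
The rule for adding labels is in the spirit of \citet{clarkson}.
Section~\ref{sec:normal} uses the averaged subgradients of \citet{goldstein}, a penalty as in \citet{ekeland}, and the ellipsoid certificates of \citet{nor}.
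The outer loop of Theorem~\ref{thm:cube} is the ball-by-ball reduction used by \citet{cmb}, analyzed as in the Euclidean work of \citet{broximal}.

\section{Local geometry and a reduction}\label{sec:geometry}

We use two standard inequalities of CAT(0) spaces.
If $\gamma$ is the geodesic from $p$ to $q$, then
\begin{align}
\dist(\gamma(t),y)^2&\le(1-t)\dist(p,y)^2+t\,\dist(q,y)^2-t(1-t)\dist(p,q)^2,\label{eq:cn}\\
\dist(p,y)^2&\ge\dist(x,p)^2+\dist(x,y)^2-2\ip{\log_x(p)}{\log_x(y)}.\label{eq:cos}
\end{align}
We also use the algorithm of \citet{mop}, extending \citet{op}, which finds the geodesic between two points of $\X$ explicitly in $O(d^4)$ operations.
It only involves the labels in their supports.
It provides distances, logarithms and, by \eqref{eq:tangent}, geodesics in tangent cones.

\begin{lemma}\label{lem:geo}
Let $x\in\X$, and let $I$ and $K$ be as in \eqref{eq:tangent}.
\begin{enumerate}
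\item[(i)] Each $\X_U$ is g-convex in $\X$. If $x\in\X_U$, $v\in\T_x\X$ and $w\in\T_x\X_U$, then $\ip{v}{w}\le\ip{v_U}{w}$.
\item[(ii)] For $w\in\T_x\X$, the function $\ip{\cdot}{w}$ is $|w|$-Lipschitz and concave along geodesics of $\T_x\X$.
\item[(iii)] Let $A$ be a symmetric matrix indexed by $V$, with operator norm at most $1$ and finitely many nonzero entries, all on edges of $G$. If $c\in\T_x\X$ and $c_I=0$, then
\[
\ip{c}{\log_x(y)}\le c\cdot y-c^\top Ay_K\qquad\text{for all }y\in\X.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A map that is $1$-Lipschitz on each orthant is $1$-Lipschitz for the length metric.

(i) The map $y\mapsto y_U$ is thus a $1$-Lipschitz retraction onto $\X_U$, which gives g-convexity.
Likewise $v\mapsto(v_U,v-v_U)$ is $1$-Lipschitz from $\T_x\X$ to $\T_x\X_U\times\ell^2(V)$.
Hence $\dist(v,w)^2\ge\dist(v_U,w)^2+|v|^2-|v_U|^2$, which is the claim.

(ii) For $|w|=1$ we have $-\ip{v}{w}=\lim_{t\to\infty}(\dist(v,tw)-t)$, a limit of convex $1$-Lipschitz functions of $v$.

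(iii) By (i), the geodesic from $x$ to $y$ lies in $\X_W$ with $W=I\cup\supp(y)$.
A label $e\in K\cap W$ has no conflict in $W$, so it spans a factor $\reals_+$ of $\X_W$, and its coordinate is affine along the geodesic.
Therefore the $\X_K$-component of $\log_x(y)$ is $y_K$.
The quadratic form $Q(z)=|z|^2-z^\top Az$ is positive semidefinite, and it equals $|z|^2$ when $z$ has stable support.
So the seminorm $\sqrt Q$ measures lengths correctly within every orthant, and $Q(c-y_K)\le\dist(c,y_K)^2$.
It follows that
\[
\ip{c}{\log_x(y)}=\ip{c}{y_K}\le\tfrac12\big(Q(c)+Q(y_K)-Q(c-y_K)\big)=c\cdot y-c^\top Ay_K.\qedhere
\]
\end{proof}

\head{Calculus of antigradients}
Let $v\oplus v'$ be twice the midpoint of $v$ and $v'$ in $\T_x\X$.
Then $|v\oplus v'|\le|v|+|v'|$, and Lemma~\ref{lem:geo}(ii) gives
\begin{equation}\label{eq:sum}
\ip{v\oplus v'}{w}\ge\ip{v}{w}+\ip{v'}{w}.
\end{equation}
So antigradients of two functions combine into an antigradient of their sum.
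For a maximum, take an antigradient of an active term.
For the restriction to $\X_U$, take $v_U$, by Lemma~\ref{lem:geo}(i).
For $\dist(\cdot,p)$, take the unit vector pointing to $p$, by \eqref{eq:cos}, or $0$ at $p$.\footnote{For the examples in the introduction, let $u_1,u_2$ be the unit vectors at $x_1\ne x_2$ pointing to each other. Reshetnyak's majorization theorem \citep{akp} compares the quadrilateral $x_1x_2y_2y_1$ with a convex planar one having the same sides and no smaller angles. This gives $\dist(y_1,y_2)\ge\dist(x_1,x_2)-\ip{u_1}{\log_{x_1}(y_1)}-\ip{u_2}{\log_{x_2}(y_2)}$. Hence $(u_1,u_2)$ is an antigradient of $\dist$ on $\X\times\X$. Taking $x_2,y_2$ to be the projections of $x_1,y_1$ onto $C$ shows that $u_1$ is one for $\dist(\cdot,C)$.}

For completeness, we recall why antigradients exist.
At an interior point $x$, the directional derivative $D$ of $f$ is convex, positively homogeneous and $M$-Lipschitz on the tangent cone.
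Let $v$ minimize $D(w)+\frac12|w|^2$.
Scaling $v$ shows that $D(v)=-|v|^2$, so $|v|\le M$.
We have $D(v\oplus tw)\le D(v)+tD(w)$, and $|v\oplus tw|^2\le|v|^2+2t\ip{v}{w}+t^2|w|^2$ by \eqref{eq:cn}.
Letting $t\downarrow0$ gives $D(w)\ge-\ip{v}{w}$, and \eqref{eq:anti} follows by convexity.

\head{Removing the constraint}
Call $F\colon\X\to\reals$ \emph{standard} if it is g-convex, its oracle returns antigradients of length at most $1$, and $F(x)>F(0)$ whenever $|x|\ge1$.
Such a function is $1$-Lipschitz and attains its minimum in $\bar B_1$.

\begin{lemma}\label{lem:standard}
The problem in Theorem~\ref{thm:orthant} reduces to minimizing a standard function on $\X$ to additive accuracy $\epsilon^2/(100d)$.
Each query to that function costs at most one query to $f$ and $\poly(d)$ operations.
\end{lemma}

\begin{proof}
A coordinate of $\xref$ that exceeds $2r$ is positive throughout the ball.
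Translating along all such coordinates is an isometry of the ball onto another ball of $\X$.
So we may assume $|\xref|\le2r\sqrt d$.
Put
\[
\chi(x)=f(\xref)-Mr+\frac{8M}{\epsilon}\big(\dist(x,\xref)-(1-\epsilon/2)r\big).
\]
Then $\chi\le f$ within distance $(1-\epsilon/2)r$ of $\xref$, and $\chi\ge f(\xref)+Mr$ from distance $(1-\epsilon/4)r$ on.
Let $\tilde F=\max(f,\chi)$ on the ball and $\tilde F=\chi$ outside it.
This function is locally g-convex, hence g-convex.
Where $\tilde F=\chi$, use the antigradient of $\chi$.
At any other point use that of $f$: the point is interior to the ball, so \eqref{eq:anti} holds for $\tilde F$ nearby, and then everywhere by convexity.

Moving a minimizer of $f$ a fraction $\epsilon/2$ of the way to $\xref$ shows that $\min\tilde F\le f^*+\epsilon Mr/2$.
Any $x$ with $\tilde F(x)\le\tilde F(\xref)$ lies in the ball and satisfies $f(x)\le\tilde F(x)$.
It therefore suffices to minimize $\tilde F$ to accuracy $\epsilon Mr/2$ and return the better of the result and $\xref$.
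Finally, $\tilde F(x)>\tilde F(0)$ when $|x|\ge\rho:=2|\xref|+2r$.
So $F(x)=\epsilon\tilde F(\rho x)/(8M\rho)$ is standard.
As $\rho\le6r\sqrt d$, the stated accuracy is enough.
\end{proof}

\section{An ellipsoid-like method for orthant spaces and cube complexes}\label{sec:method}

Let $U\subseteq V$ be finite.
A \emph{solver for $U$} takes $\eta>0$ and a g-convex function whose oracle returns antigradients of length at most $2$.
It returns a point of $\X_U\cap\bar B_2$ whose value is within $\eta$ of the minimum over that set.
If $U$ is stable, then $\X_U$ is a Euclidean orthant and $-v_U$ is an ordinary subgradient on it.
In that case the classical ellipsoid method \citep[Sec.~3.2]{nesterov} is a solver, with $O(d^2\log(2/\eta))$ iterations of $O(d^2)$ operations.

The following statement, proved in Section~\ref{sec:normal}, turns a solver into a source of normal cuts.

\begin{proposition}\label{prop:normal}
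Let $F$ be standard, let $U\subseteq V$ be finite, and let $\epsilon\in(0,1)$.
Put $\theta=\epsilon/(100d)$ and $\eta=\theta^{23d^2}$.
With at most $d+1$ calls to a solver for $U$ at accuracy $\eta$, and $O(d^3\log(1/\theta))$ further queries, one can compute $u,x\in\X_U$ and $c\in\T_x\X$ such that $|c|\le2$, $c_U=0$, and
\begin{equation}\label{eq:normal}
F(y)\ge F(u)-\epsilon-\ip{c}{\log_x(y)}\qquad\text{for all }y\in\bar B_1.
\end{equation}
Each query made by the solver costs one query to $F$ and $\poly(d)$ operations.
The remaining work is $\poly(d)\log(1/\theta)$ operations.
\end{proposition}

Note that \eqref{eq:normal} concerns all points $y$ of the unit ball of $\X$, and not only those of $\X_U$.

\head{Finitely many labels}
We first allow the complexity to depend on the number of labels.
We maintain an ordinary ellipsoid in $\reals^V$.
Its center is usually not a point of $\X$, and we use it only to select an orthant.

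\begin{proposition}\label{prop:finite}
Suppose $V$ is known and has $n$ elements.
A standard function $F$ can be minimized to accuracy $2\epsilon$ with $O(n^2d^5\log^2(2d/\epsilon))$ queries and $\poly(n,d)\log^2(2/\epsilon)$ operations.
\end{proposition}

\begin{proof}
Start from the Euclidean ball of radius $2$ in $\reals^V$, and let $z$ denote the center of the current ellipsoid.
If some $z_e\le0$, cut with the halfspace $\{y:y_e\ge z_e\}$.
Otherwise, solve the dual pair of linear programs
\begin{align*}
&\max\Big\{\sum_{\text{edges }ee'}\pi_{ee'}:\ \pi\ge0,\ \sum_{e'}\pi_{ee'}\le z_e^2\text{ for all }e\Big\},\\
&\min\Big\{\sum_ez_e^2\omega_e:\ \omega\ge0,\ \omega_e+\omega_{e'}\ge1\text{ for all edges }ee'\Big\}.
\end{align*}
One maximum flow in the bipartite double cover of $G$ solves both in $O(n^3)$ operations.
The set $S=\{e:\omega_e<1/2\}$ is stable, and $\omega>1/2$ on $N(S)$.

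Define a symmetric nonnegative matrix by $A_{ee'}=\pi_{ee'}/(z_ez_{e'})$ on edges, and zero elsewhere.
Its norm is at most $1$, because
\[
|w^\top Aw|\le\sum_{\text{edges }ee'}\pi_{ee'}\Big(\frac{w_e^2}{z_e^2}+\frac{w_{e'}^2}{z_{e'}^2}\Big)\le|w|^2.
\]
Let $P$ be the projection onto the coordinates outside $N(S)$.
Take $e\notin S$.
By complementary slackness, $\sum_{e'}\pi_{ee'}=z_e^2$.
Moreover, $\pi_{ee'}>0$ forces $\omega_{e'}=1-\omega_e\le1/2$, and hence $e'\notin N(S)$.
Therefore
\begin{equation}\label{eq:tight}
(APz)_e=z_e\qquad\text{for all }e\notin S.
\end{equation}

Apply Proposition~\ref{prop:normal} with $U=S$, using the classical ellipsoid method as the solver.
It returns $u,x,c$.
Let $I$ and $K$ be as in \eqref{eq:tangent}, and set
\[
a=PAc-c.
\]
Then $|a|\le4$.
Since $c_S=0$, identity \eqref{eq:tight} gives $a\cdot z=0$.

Because $I\subseteq S$, the vector $c$ is nonnegative and supported in $K$, and $Ac$ vanishes on $I$.
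Also $V\setminus N(S)\subseteq I\cup K$.
Hence $c^\top Ay_K\ge c^\top APy$ for every $y\in\X$.
Lemma~\ref{lem:geo}(iii) and \eqref{eq:normal} now give a linear lower bound:
\begin{equation}\label{eq:linear}
F(y)\ge F(u)-\epsilon+a\cdot y\qquad\text{for all }y\in\bar B_1.
\end{equation}
If $a=0$, return $u$.
Otherwise record $u$ and cut with $\{y:a\cdot y\le0\}$, whose boundary passes through $z$.

Let $y^*$ minimize $F$, and suppose that every recorded point has $F(u)>F(y^*)+2\epsilon$.
Then \eqref{eq:linear} gives $a\cdot y^*<-\epsilon$ for each of these cuts.
So every cut, of either kind, preserves the set $\{y^*+w:w\ge0,\ |w|\le\epsilon/4\}$.
This set occupies a fraction $(\epsilon/16)^n$ of the initial ball, while each cut multiplies the volume of the ellipsoid by at most $\exp(-1/(2n+2))$.
Thus, after $O(n^2\log(2/\epsilon))$ iterations, the best recorded point has the required accuracy.
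Each iteration uses $O(d\cdot d^2\log(1/\eta))=O(d^5\log(2d/\epsilon))$ queries.
\end{proof}

\head{Arbitrarily many labels}
Running the previous method on all labels seen so far would not be enough, because each run reveals many new ones.
Proposition~\ref{prop:normal} compresses what is revealed into a single tangent vector, which has at most $d$ labels.

\begin{proof}[Proof of Theorem~\ref{thm:orthant}]
By Lemma~\ref{lem:standard}, it suffices to minimize a standard function $F$ to accuracy $\epsilon$ within the stated bounds.
For any finite $U$, Lemma~\ref{lem:standard} and Proposition~\ref{prop:finite}, applied to the orthant space $\X_U$, provide a solver for $U$.

Start with $U=\emptyset$ and repeat the following $d+1$ times: apply Proposition~\ref{prop:normal} to $U$, record $u$, and add $\supp(c)$ to $U$.
Return the best recorded point.

Let $y^*$ minimize $F$.
By \eqref{eq:normal} and Lemma~\ref{lem:geo}(iii) with $A=0$, in every round
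\[
c\cdot y^*\ge F(u)-F(y^*)-\epsilon.
\]
If $F(u)>F(y^*)+\epsilon$, then $\supp(c)$ meets $\supp(y^*)$.
Since $c_U=0$, that round adds a new label of $y^*$ to $U$.
As $y^*$ has at most $d$ labels, this cannot happen in all $d+1$ rounds.

In each round $|U|\le d^2$.
Put $\ell=\log(2d/\epsilon)$, so that $\log(1/\eta)=O(d^2\ell)$.
One solver call uses $O(d^4\cdot d^5\cdot(d^2\ell)^2)=O(d^{13}\ell^2)$ queries, and there are at most $(d+1)^2$ calls.
The operation count follows in the same way.
\end{proof}

\head{Cube complexes}
It remains to pass from one vertex of a complex to the next.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $R=1/4$.
Each $x\in\Y$ has coordinates at most $1/2$ at a suitable vertex of its cube.
Along paths of length $R$ from $x$, these coordinates stay below $1$.
Since balls are g-convex, $\bar B(x,R)$ is isometric to a ball in the orthant space of that vertex, and Theorem~\ref{thm:orthant} applies to it.
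This settles the case $r\le R$.

For $r>R$, put $t=R^2/(4r^2)$ and $x_0=\xref$.
Use Theorem~\ref{thm:orthant} to find $x_{k+1}\in\bar B(x_k,R)$ with
\[
f(x_{k+1})\le\min_{\bar B(x_k,R)}f+t\epsilon Mr.
\]
Let $y$ minimize $f$ on $\bar B(\xref,r)$, and put $D_k=\dist(x_k,y)$.
Suppose $D_k\le r$ and $f(x_{k+1})>f(y)+\epsilon Mr$.
By convexity, the point at parameter $t$ on the geodesic from $x_{k+1}$ to $y$ has value less than $\min_{\bar B(x_k,R)}f$.
It therefore lies outside that ball, and \eqref{eq:cn} gives
\[
R^2<(1-t)R^2+tD_k^2-t(1-t)D_{k+1}^2.
\]
Hence $D_{k+1}^2<(D_k^2-R^2)/(1-t)\le D_k^2-R^2/2$.
So the best of the first $\lceil2r^2/R^2\rceil$ iterates is accurate enough.
Each subproblem is solved to relative accuracy $\epsilon R/(4r)$, which gives the bounds.
\end{proof}

\section{Computing normal cuts}\label{sec:normal}

We now prove Proposition~\ref{prop:normal}.
In Euclidean space, one would minimize on $\X_U$ and average subgradients taken near the minimizer.
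Here that fails, because $\log_x(y)$ changes abruptly when a coordinate of $x$ becomes zero, so answers obtained on different faces cannot simply be averaged.
We average only within one face.
If the result still points into $\X_U$, we use it to push the minimizer into a larger face, by a distance much smaller than the coordinates already present.
Information survives a move in this direction, and the face can grow at most $d$ times.

Fix $F,U,\epsilon,\theta,\eta$ as in the proposition, and note that $\theta\le1/(100d)$.
Call the solver on $F$, and let $u_0$ be the better of its output and $0$.
Then $|u_0|<1$.
For $x\in\bar B_2$, call $v\in\T_x\X$ an \emph{$\alpha$-cut at $x$} if
\[
\ip{v}{\log_x(y)}\ge F(u_0)-F(y)-\alpha\qquad\text{for all }y\in\bar B_1.
\]
Our goal is an $\epsilon$-cut at a point of $\X_U$ that vanishes on $U$ and has length at most $2$.
We then return it with $u=u_0$.
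Since $|\log_x(y)|\le3$, Lemma~\ref{lem:geo}(ii) has two consequences.
The $\alpha$-cuts at $x$ form a g-convex set, and any vector within distance $\tau$ of an $\alpha$-cut is an $(\alpha+3\tau)$-cut.

\head{Two tools}
The first lemma moves a cut to a nearby point, which may have larger support.

\begin{lemma}\label{lem:transfer}
Let $x,x'\in\bar B_2$ and $s\in(0,1]$.
Suppose every nonzero coordinate of $x$ is at least $s$, and $\dist(x,x')\le\theta^2s$.
Let $v$ be an $\alpha$-cut at $x$ with $|v|\le2$, and put $p=x+\theta sv$.
Then $\log_{x'}(p)/(\theta s)$ is an $(\alpha+19\theta)$-cut at $x'$.
\end{lemma}

\begin{proof}
Fix $y\in\bar B_1$, and put $\Phi=\frac12\dist(\cdot,y)^2$ and $D=\dist(x,y)\le3$.
The map $w\mapsto x+w$ is an isometry from the ball of radius $s/2$ in $\T_x\X$ onto $\bar B(x,s/2)$.
We claim that
\begin{equation}\label{eq:second}
\Phi(x+w)\le\Phi(x)-\ip{w}{\log_x(y)}+4|w|^2/s\qquad\text{for }|w|\le s/2.
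\end{equation}
If $D\le s/2$, equality holds with last term $|w|^2/2$.
Otherwise let $y'$ be the point at distance $s/2$ from $x$ on the geodesic to $y$, and put $\kappa=\ip{w}{\log_x(y)}/D$.
Then
\[
\dist(x+w,y')=\big(s^2/4-s\kappa+|w|^2\big)^{1/2}\le s/2-\kappa+|w|^2/s.
\]
So $\Delta=\dist(x+w,y)-D$ satisfies $\Delta\le-\kappa+|w|^2/s$ and $|\Delta|\le|w|$.
As $\Phi(x+w)-\Phi(x)=D\Delta+\Delta^2/2$, the claim follows.

Now use \eqref{eq:cos}, the bound $|\Phi(x')-\Phi(x)|\le3\theta^2s$, and \eqref{eq:second} with $w=\theta sv$:
\[
\ip{\log_{x'}(p)}{\log_{x'}(y)}\ge\Phi(x')-\Phi(p)\ge\theta s\ip{v}{\log_x(y)}-3\theta^2s-16\theta^2s.
\]
Divide by $\theta s$.
\end{proof}

The second lemma is Euclidean.
Its proof is the certificate construction of \citet{nor}, in the form we need.

\begin{lemma}\label{lem:cert}
Suppose that, for any unit vector $w\in\reals^k$, we can query a vector $g(w)\in\reals^k$ with $|g(w)|\le2$ and $g(w)\cdot w\ge-\theta$.
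Then with $O(k^2\log(1/\theta))$ queries and $\poly(k)\log(1/\theta)$ operations, we can find a convex combination of the answers that has norm at most $2\theta$.
\end{lemma}

\begin{proof}
Run the ellipsoid method from the unit ball $E_0$, writing $E_t=z_t+H_tE_0$.
Put $w_t=z_t/|z_t|$, or any unit vector if $z_t=0$, and put $g_t=g(w_t)+\theta w_t$.
Then $g_t\cdot z_t\ge0$ and $|g_t|\le3$.
If $g_t=0$, return $g(w_t)$.
Otherwise cut with $\{z:g_t\cdot(z-z_t)\le0\}$.
After $T=O(k^2\log(1/\theta))$ steps, $|\det H_T|\le(\theta/4)^k$.
By Hadamard's inequality, normalizing the longest row of $H_T^{-1}$ gives a unit vector $h$ with $|H_T^\top h|\le\theta/4$.

Let $\sigma_t(b)=b\cdot z_t+|H_t^\top b|$ be the support function of $E_t$.
The maximum of $b\cdot z$ on the retained half of $E_t$ equals $b\cdot z_t+|H_t^\top(b-\mu g_t)|$, where
\[
\mu=\max\{0,(H_t^\top b)\cdot(H_t^\top g_t)\}/|H_t^\top g_t|^2.
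\]
Since $g_t\cdot z_t\ge0$, this gives $\sigma_t(b-\mu g_t)\le\sigma_{t+1}(b)$.
Apply this for $t=T-1,\dots,0$, starting once from $b=h$ and once from $b=-h$.
We obtain $\mu_t,\nu_t\ge0$ with
\[
\Big|h-\sum_t\mu_tg_t\Big|+\Big|h+\sum_t\nu_tg_t\Big|\le\sigma_T(h)+\sigma_T(-h)\le\theta/2.
\]
Put $\Lambda=\sum_t(\mu_t+\nu_t)$.
The left side is at least $2-3\Lambda$, so $\Lambda\ge1/2$.
It is also at least $|\sum_t(\mu_t+\nu_t)g_t|$.
The weights $\lambda_t=(\mu_t+\nu_t)/\Lambda$ thus satisfy $|\sum_t\lambda_tg_t|\le\theta$, and so $|\sum_t\lambda_tg(w_t)|\le2\theta$.
\end{proof}

\head{The procedure}
We work in stages $j=0,1,\dots,d$.
At the start of stage $j$ we hold a function $\psi$, a point $u$ and a scale $\sigma$, with the following properties.
\begin{enumerate}
\item[(I1)] The function $\psi$ is g-convex on $\X$, and its oracle returns antigradients of length at most $1+j\theta$.
\item[(I2)] The point $u\in\X_U$ has $|u|\le1+j\theta$, and $\psi(u)\le\psi(q)+\eta$ for all $q\in\X_U\cap\bar B_2$.
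\item[(I3)] We have $\theta^{1+(5d+6)j}\le\sigma\le\theta$, and at least $j$ coordinates of $u$ are at least $\sigma$.
\item[(I4)] At every $q\in\X_U$ with $\dist(q,u)\le\sigma$, the oracle for $\psi$ returns an $\alpha_j$-cut, where $\alpha_j=(1+51j)\theta$.
\end{enumerate}
For $j=0$, take $\psi=F$, $u=u_0$ and $\sigma=\theta$.
Property (I4) holds because $F(q)\ge F(u_0)-\eta$ on $\X_U\cap\bar B_2$.
All query points and base points constructed below lie within distance $2\theta$ of $u$, hence in $\bar B_2$.

\smallskip\noindent\emph{Step 1: choose a face.}
The point $u$ has at most $d$ nonzero coordinates.
So for some $s\in\{\sigma,\theta^5\sigma,\dots,\theta^{5d}\sigma\}$, none of them lies in $[\theta^5s,s)$.
Put
\[
I=\{e:u_e\ge s\},\qquad x=u_I,\qquad\delta=\theta^4s.
\]
Then $|I|\ge j$ and $\dist(u,x)\le\sqrt d\,\theta^5s$.
By (I3) and $7+11d+5d^2\le23d^2$, we have $\eta\le\theta^6s$.
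As $\psi$ is $2$-Lipschitz, (I2) gives
\begin{equation}\label{eq:nearopt}
\psi(x)\le\psi(q)+\delta\qquad\text{for all }q\in\X_U\cap\bar B_2.
\end{equation}

\smallskip\noindent\emph{Step 2: cancel the component along the face.}
We construct an $(\alpha_j+26\theta)$-cut $c$ at $x$ with $c_I=0$ and $|c|\le1+j\theta$.
If $I=\emptyset$, the oracle's answer at $x$ will do, by (I4).

Otherwise, for a unit vector $w\in\reals^I$, query $\psi$ at $q=x+\theta^3sw$ and let $v$ be the answer.
The points $q$ and $x$ have the same support, hence the same tangent cone.
The antigradient inequality reads $\psi(x)\ge\psi(q)+\theta^3s\,v_I\cdot w$.
Together with \eqref{eq:nearopt} it gives $v_I\cdot w\le\theta$.
So Lemma~\ref{lem:cert} applies to $g(w)=-v_I$.
It yields answers $v^t$ and convex weights $\lambda_t$ with $|\sum_t\lambda_tv^t_I|\le2\theta$.

By (I4), each answer $v$ is an $\alpha_j$-cut at its query point $q$.
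Apply Lemma~\ref{lem:transfer} from $q$ to $x$, with $s/2$ in place of $s$.
It shows that $v+2\theta^2w$ is an $(\alpha_j+19\theta)$-cut at $x$.
Hence $v$ is an $(\alpha_j+20\theta)$-cut at $x$.

Discard the answers of weight zero and combine the others one at a time in $\T_x\X$.
That is, start at $v^1$, and for $t=2,3,\dots$ move a fraction $\lambda_t/(\lambda_1+\dots+\lambda_t)$ of the way to $v^t$.
The result is an $(\alpha_j+20\theta)$-cut of length at most $1+j\theta$.
By \eqref{eq:tangent}, its $\reals^I$-component is exactly $\sum_t\lambda_tv^t_I$.
Setting that component to zero costs at most $6\theta$ and gives $c$.

\smallskip\noindent\emph{Step 3: stop if possible.}
If $|c_U|\le4\theta$, return $u_0$, $x$ and $c-c_U$.
This vector vanishes on $U$, and it is a cut with error at most $\alpha_j+38\theta\le90d\theta<\epsilon$.
If $j=d$, then $|I|=d$, which forces $c=0$.
So the procedure stops at stage $d$ at the latest.

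\smallskip\noindent\emph{Step 4: enter a larger face.}
Suppose $|c_U|>4\theta$.
Put $p=x+\theta sc$ and define
\begin{align*}
\beta(q)&=\psi(x)+\delta+|c|\big(\dist(q,p)-\dist(x,p)\big),\\
\psi'(q)&=\max\{\psi(q),\beta(q)\}+\theta\,\dist(q,x).
\end{align*}
Equip $\psi'$ with the oracle given by the rules of Section~\ref{sec:geometry}.
Then (I1) holds for $\psi'$ at stage $j+1$.
Let $u'$ be the solver's output for $\psi'$, and put $\sigma'=\theta^6s$.
We check the other three properties for $(\psi',u',\sigma')$.

First we bound $\psi'(u')$.
Let $t=\delta/4$ and $q=x+tc_U/|c_U|\in\X_U$.
The points $x,q,p$ lie in one orthant, and $\dist(x,p)=\theta s|c|$.
Therefore
\[
|c|\big(\dist(q,p)-\dist(x,p)\big)\le-t|c_U|+\frac{t^2}{2\theta s}\le-3\theta t.
\]
Also $\psi(q)\le\psi(x)+2t\le\psi(x)+\delta-3\theta t$.
Hence $\psi'(q)\le\psi(x)+\delta-\theta\delta/2$.
Since $\eta\le\theta\delta/4$, we get
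\begin{equation}\label{eq:drop}
\psi'(u')\le\psi(x)+\delta-\theta\delta/4.
\end{equation}

By \eqref{eq:nearopt}, $\psi'(u')\ge\psi(x)-\delta+\theta\,\dist(u',x)$.
Comparing with \eqref{eq:drop} gives
\begin{equation}\label{eq:close}
\dist(u',x)\le2\theta^3s.
\end{equation}
In particular $\dist(u',u)\le\theta$, which proves (I2).

Next, $\beta(u')\le\psi'(u')$.
Distances in $\X$ dominate Euclidean distances and $x\cdot c=0$, so
\[
\dist(u',p)\ge(p-u')\cdot c/|c|=\dist(x,p)-u'\cdot c/|c|.
\]
With \eqref{eq:drop}, this yields $u'\cdot c\ge\theta\delta/4$.
The entries of $c$ are nonnegative and sum to at most $2\sqrt d$.
So some $e\in\supp(c)$ has $u'_e\ge\theta^5s/(8\sqrt d)\ge\sigma'$.
This label is not in $I$.
By \eqref{eq:close}, the coordinates of $u'$ in $I$ also exceed $\sigma'$.
As $\theta^{5d+6}\sigma\le\sigma'\le\sigma$, this proves (I3).

Finally, let $q\in\X_U$ with $\dist(q,u')\le\sigma'$.
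By \eqref{eq:close}, $\dist(q,x)\le\theta^2s$ and $\dist(q,u)\le\sigma$.
So the oracle for $\psi$ returns an $\alpha_j$-cut at $q$.
By Lemma~\ref{lem:transfer}, $\log_q(p)/(\theta s)$ is an $(\alpha_j+45\theta)$-cut at $q$.
Its length differs from $|c|$ by at most $\theta$, and in particular it is nonzero.
The antigradient of $\beta$ at $q$ has the same direction and length $|c|$, so it is an $(\alpha_j+48\theta)$-cut.
By \eqref{eq:sum}, adding the antigradient of $\theta\,\dist(\cdot,x)$ costs at most $3\theta$.
Thus the oracle for $\psi'$ returns an $(\alpha_j+51\theta)$-cut, which is (I4).

\smallskip\noindent\emph{Cost.}
The solver is called once for $u_0$ and once in each stage that does not stop, so at most $d+1$ times.
Each stage makes $O(d^2\log(1/\theta))$ other queries and computes as many geodesics in Step~2.
A query to $\psi$ at stage $j$ takes one query to $F$ and $O(j)$ geodesic computations.
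This proves Proposition~\ref{prop:normal}.\qed

\section{Remaining questions and obstacles}

\head{Linear convergence}
The factor $\log^2(\epsilon^{-1})$ comes from nesting two ellipsoid methods in Proposition~\ref{prop:finite}.
In the proof of Theorem~\ref{thm:orthant}, one can instead solve on $\X_U$ by trying all of its at most $(d^2+1)^d$ orthants.
This gives $(2d)^{O(d)}\log(2/\epsilon)$ queries and operations, so convergence is linear in every fixed dimension, regardless of the number of orthants.
We do not know whether $\poly(d)\log(\epsilon^{-1})$ is achievable.
The obstacle is that each orthant problem is started afresh, at a precision determined by the final accuracy.

\head{Other complexes}
Section~\ref{sec:normal} relies mainly on the conical structure of small balls and on the bounded length of chains of faces, so it may extend to other CAT(0) polyhedral complexes.
Section~\ref{sec:method} relies on right angles, both for the linear coordinates in Lemma~\ref{lem:geo}(iii) and for the matching.
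We know of no substitute for these in Euclidean buildings, the singular counterparts of the manifold of positive definite matrices.

\end{document}
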